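\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\parskip=\smallskipamount

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bef}{\boldsymbol{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iac}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title[Convexification by Unlabeled Points]{The Cost of Convexifying Exponential Least Squares Learning by Unlabeled Points: The Gaussian Kernel}
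\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find how many unlabeled points, and how much graph Laplacian regularisation, are needed to remove the nonconvexity of the exponential least squares learning problem studied by A.~Gheondea and C.~Tilki. The kernel is Gaussian, the inputs lie in a fixed compact subset of $\RR^D$ with nonempty interior, and the Tikhonov parameter $\gamma$ tends to zero. Let $\kappa=2e^{-3/2}$ and $N=(\kappa\Gamma(1+D/2)/\gamma)^{2/D}$. If the minimiser is unique for all labels, or if the Jacobi matrix of the representer system is everywhere nonsingular, then there are at least $\kappa/\gamma$ input points and the total edge weight is at least $\exp((2-o(1))N\log N)$. For edge weights bounded above and away from zero, such as Gaussian weights, we prove matching results. The constant $2$ is optimal, and for a fixed manifold regularisation parameter the least number of unlabeled points is $\exp((1+o(1))N\log N)$. For $D\geq 3$, a configuration of $O(1/\gamma)$ points with total weight $\exp(O(N\log N))$ suffices, so both lower bounds have the right order simultaneously. With unrestricted total weight, the least number of points has order $\gamma^{-2}$ for $D=1$, and for $D=2$ we determine it up to a factor $O(\log^4(1/\gamma))$.
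\end{abstract}

\keywords{semisupervised learning, manifold regularisation, nonconvex loss functions, Gaussian reproducing kernel Hilbert space, analytic discs}
\subjclass[2010]{Primary 68T05; Secondary 46E22, 41A17, 62K05}

\maketitle

\section{Introduction}

A representer theorem turns a learning problem into a system of equations, but for a nonconvex loss it does not tell us which solution of the system is the minimiser. Gheondea and Tilki \cite{GT} localise the semisupervised and multiview framework of \cite{MBM} and prove a representer theorem for G\^ateaux differentiable losses, with uniqueness when the losses are convex. Their main nonconvex example is the exponential least squares loss $1-\exp(-\|y-z\|^2)$. It leads to a nonlinear system $H(\ba)=0$, and Subsection~3.5 of \cite{GT} identifies the nonsingularity of the Jacobi matrix of $H$ as the main difficulty in solving it by Newton type methods. Two remedies are suggested there: to adjust the Tikhonov parameter $\gamma_A$, or to choose the unlabeled points suitably.

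In this article we ask how far the second remedy can go when $\gamma_A$ is small. A graph Laplacian does not see constant functions. Hence, if the reproducing kernel Hilbert space contains the constants, no choice of unlabeled points works for small $\gamma_A$. The Gaussian space contains no nonzero constant, cf.\ \cite{SHS}, and for this kernel the remedy does work. We compute its cost.

There are two resources, the number $u$ of unlabeled points and the total weight $w$ of the regularising graph. Let $D$ be the dimension of the input set and put
\begin{equation}\label{e:N}
\kappa=2e^{-3/2},\qquad N=\Bigl(\frac{\kappa\,\Gamma(1+D/2)}{\gamma_A}\Bigr)^{2/D}.
\end{equation}
As $\gamma_A\to0$, with the input set and the labeled points fixed, every successful choice has $u\geq(\kappa-o(1))/\gamma_A$ and $\log w\geq(2-o(1))N\log N$. For the usual Gaussian edge weights the second bound is attained, including its constant. In particular, in the plane and with a fixed manifold regularisation parameter, the number of unlabeled points needed is $(1/\gamma_A)^{(\kappa+o(1))/\gamma_A}$. The first bound holds even for points scattered over the whole space, so one might expect it to be far from the truth in a bounded set. This is so on the line, where the right order is $\gamma_A^{-2}$. For $D\geq3$, however, we construct $O(1/\gamma_A)$ points, in an arbitrarily small fixed ball, that succeed with $\log w=O(N\log N)$. In the plane our construction loses logarithmic factors.

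Some comments on earlier work are in order. Manifold regularisation comes from \cite{BNS}, and its sample complexity for prediction, which is a different question from ours, is analysed in \cite{MVL}. Compensating the negative curvature of one term by a quadratic term is an old idea, see \cite{BZ}. The absence of constants from the Gaussian space was extended to polynomials in \cite{Minh} and to other kernels in \cite{DZ}. That approximation by this space is only logarithmically fast goes back to \cite{SZ}; see \cite{KO} for other consequences of its small size.

The closest quantitative results concern $\one^TK[\bx]^{-1}\one$, where $K[\bx]$ is the Gram matrix of $n$ points. This is the squared norm of the minimal interpolant of the constant $1$. It is also the inverse variance of the best linear unbiased estimator of the mean of a random field, so that maximising it is a problem of optimal design, cf.\ \cite{PZ}. For the Gaussian kernel on the line, Xu and Stein \cite{XS} and Dette and Zhigljavsky \cite{DZ} studied its growth, which has order $\sqrt n$ for $n$ derivatives observed at one point. An inequality of Vyb\'\i ral \cite{Vybiral} bounds it by $n$ in every dimension. Our construction shows that for $D\geq3$ the order $n$ is attained in any ball, and it gives the optimal order of the variance for every noise level between $0$ and $1$, see Corollary~\ref{c:blue}. The construction borrows two classical ideas: damping by an outer function, as in the multiplier problem of Beurling and Malliavin \cite{BM}, and energy estimates for Gaussian series, as in \cite{Kahane}.

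The article is organised as follows. In Subsection~\ref{ss:els} we show, in the finite dimensional localised setting, that uniqueness and nonsingularity are governed by a single number. Subsection~\ref{ss:gauss} introduces the Gaussian model and Subsection~\ref{ss:lower} proves the lower bounds. In Subsection~\ref{ss:random} we show that random points attain the bound on the weight. Subsections~\ref{ss:discs}--\ref{ss:placed} contain the construction with few points, and Subsection~\ref{ss:toy} applies the lower bound to the toy model of \cite{GT}. Two auxiliary proofs are in the appendices.

\section{The Convexity Threshold and Lower Bounds}

\subsection{The Exponential Least Squares Problem.}\label{ss:els}
We use the setting of \cite{GT}, with real finite dimensional spaces. There are distinct input points $x_1,\ldots,x_{l+u}$, the first $l\geq 1$ of which carry labels $y_j\in\cY_{x_j}\neq\{0\}$. The kernel $K$ is positive semidefinite, with $K(x,x')\colon\cW_{x'}\to\cW_x$ and reproducing kernel Hilbert space $\cH_K$. We assume that $K[\bx]=[K(x_i,x_j)]$ is invertible and that the combination operators $C_j\colon\cW_{x_j}\to\cY_{x_j}$ are surjective. Given a positive semidefinite operator $M$ and parameters $\gamma_A>0$, $\gamma_I\geq0$, the map to be minimised is
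\[
\cI(f)=\frac1l\sum_{j=1}^l\bigl(1-e^{-\|r_j\|^2}\bigr)+Q(f),\qquad
Q(f)=\gamma_A\|f\|_{\cH_K}^2+\gamma_I\langle\bef,M\bef\rangle,
\]
where $r_j=y_j-C_jf(x_j)$ and $\bef=(f(x_j))_{j=1}^{l+u}$.

By Theorem~3.7 in \cite{GT}, every minimiser has the form $f_{\ba}=\sum_jK(\cdot,x_j)a_j$ with $H(\ba)=0$, where
\[
H_i(\ba)=a_i+\frac{\gamma_I}{\gamma_A}(MK[\bx]\ba)_i-\frac{e^{-\|r_i\|^2}}{l\gamma_A}C_i^*r_i
\]
and the last term is omitted for $i>l$. The formulae displayed in Subsections~3.4 and 3.5 of \cite{GT} place the exponential factors differently; we work with the stationarity equations as written here. Direct differentiation gives
\begin{equation}\label{e:grad}
\nabla_{\ba}\,\cI(f_{\ba})=2\gamma_AK[\bx]H(\ba).
\end{equation}
Define
\begin{equation}\label{e:lambda}
\lambda=\min\Bigl\{Q(f)\Bigm| f\in\cH_K,\ \frac1l\sum_{j=1}^l\|C_jf(x_j)\|^2=1\Bigr\}.
\end{equation}
The minimum is attained at some $f_{\ba}$, since orthogonal projection onto the finite dimensional space of these functions preserves $\bef$ and does not increase the norm.

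\begin{proposition}\label{p:threshold}
With these assumptions and $\kappa=2e^{-3/2}$, the following assertions hold.
\begin{itemize}
\item[\emph{(a)}] If $\lambda>\kappa$ then, for all labels, $\cI$ is strongly convex, $H$ has exactly one zero, and the Jacobi matrix of $H$ is everywhere nonsingular.
\item[\emph{(b)}] If $\lambda\leq\kappa$ then, for all labels, the Jacobi matrix of $H$ is singular at some point.
\item[\emph{(c)}] If $\lambda<\kappa$ then, for some labels, $\cI$ has at least two global minimisers.
\end{itemize}
\end{proposition}

\begin{proof}
The second derivative of $\cI$ in the direction $h$ is
\begin{equation}\label{e:hess}
2Q(h)+\frac1l\sum_{j=1}^le^{-\|r_j\|^2}\bigl(2\|z_j\|^2-4\langle r_j,z_j\rangle^2\bigr),\qquad z_j=C_jh(x_j).
\end{equation}
The minimum of $e^{-t}(2-4t)$ for $t\geq0$ is $-2\kappa$, attained at $t=3/2$. Hence \eqref{e:hess} is at least $2(1-\kappa/\lambda)Q(h)$, and (a) follows from \eqref{e:grad}.

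The residuals $r_j$ can be prescribed arbitrarily by choosing $\ba$. Let $h$ attain \eqref{e:lambda} and take $r_j$ parallel to $z_j$ with $\|r_j\|^2=3/2$. Then \eqref{e:hess} equals $2(\lambda-\kappa)$. When all residuals vanish the Hessian is positive definite. If $\lambda\leq\kappa$, it is therefore singular somewhere on the segment joining these two points. By \eqref{e:grad} this proves (b).

For (c), let $q(z)=\min\{Q(f)\mid C_jf(x_j)=z_j,\ j\leq l\}$. This is a positive definite quadratic form. The function
\[
\Psi(r)=q(r)+\frac1l\sum_{j=1}^l\bigl(1-e^{-\|r_j\|^2}\bigr)
\]
grows quadratically and, by the preceding computation, it is not convex. Minimising $\cI$ amounts to minimising $\Psi(r)-2q(y,r)$, and $2q(y,\cdot)$ runs through all linear functionals as $y$ varies. Suppose that each of these problems has a unique solution. Then, for each $p$, the subdifferential $\partial\Psi^*(p)$ of the Legendre transform consists only of the minimiser of $\Psi-\langle p,\cdot\rangle$. Given $r$, take $p\in\partial\Psi^{**}(r)$. Then $r\in\partial\Psi^*(p)$, so $\Psi(r)=\langle p,r\rangle-\Psi^*(p)=\Psi^{**}(r)$. Thus $\Psi$ is convex, a contradiction.
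\end{proof}

Consequently, $\lambda\geq\kappa$ is necessary both for uniqueness for all labels and for nonsingularity, while $\lambda>\kappa$ is sufficient for both.

\subsection{The Gaussian Model.}\label{ss:gauss}
From now on, the input set is a compact set $\Omega\subset\RR^D$ with nonempty interior, the outputs are scalar, $C_j=1$, and
\[
K(x,x')=\exp(-|x-x'|^2/2).
\]
Any other bandwidth reduces to this one by a dilation. The operator $M$ is a graph Laplacian with weights $w_{i,j}\geq0$. Writing $\gamma=\gamma_A$ and $\|f\|=\|f\|_{\cH_K}$, we have
\[
Q(f)=\gamma\|f\|^2+\gamma_I\sum_{i<j}w_{i,j}(f(x_i)-f(x_j))^2.
\]
The \emph{total weight} is $w=\gamma_I\sum_{i<j}w_{i,j}$. We call the weights \emph{regular} if they are given by a fixed rule with $w_0\leq w_{i,j}\leq1$ for a constant $w_0>0$. Gaussian weights of a fixed bandwidth, used in the toy model of \cite{GT}, are regular. Replacing $K$ by $K\cdot I$ on $\RR^d$, with $M$ acting coordinatewise, does not change $\lambda$, so the results on $\lambda$ hold for such vector outputs as well.

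The labeled points are fixed and $N$ is given by \eqref{e:N}. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\Omega$, on $w_0$, and on the sampling density or the prescribed ball when one is mentioned. After a translation, $0$ is an interior point of $\Omega$, and we fix $\rho\geq1$ with $|x|\leq\rho$ on $\Omega$.

By \cite{SHS}, the space $\cH_K$ consists of the functions
\begin{equation}\label{e:fock}
f(x)=e^{-|x|^2/2}\sum_\alpha p_\alpha x^\alpha,\qquad \|f\|^2=\sum_\alpha\alpha!\,p_\alpha^2<\infty.
\end{equation}
Write $e^{|x|^2/2}=\sum_\alpha e_\alpha x^\alpha$. The only nonzero coefficients are $e_{2\beta}=1/(2^{|\beta|}\beta!)$, and $(2\beta)!\,e_{2\beta}^2=\prod_i4^{-\beta_i}\binom{2\beta_i}{\beta_i}\leq1$ is the coefficient of $t^\beta$ in $\prod_i(1-t_i)^{-1/2}$. Hence the functions
\[
F_k(x)=e^{-|x|^2/2}\sum_{j=0}^k\frac{(|x|^2/2)^j}{j!}
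\]
satisfy
\begin{equation}\label{e:Bk}
B_k:=\|F_k\|^2=\sum_{|\alpha|\leq2k}\alpha!\,e_\alpha^2=\binom{k+D/2}{k}\sim\frac{k^{D/2}}{\Gamma(1+D/2)}.
\end{equation}
In particular, $\gamma B_k\to\kappa\tau^{D/2}$ if $\gamma\to0$ and $k/N\to\tau>0$. By Taylor's formula, on $\Omega$ we have
\begin{equation}\label{e:eta}
0\leq1-F_k\leq\eta_k:=\frac{(\rho^2/2)^{k+1}}{(k+1)!}=\exp(-k\log k+O(k)).
\end{equation}

\subsection{The Lower Bounds.}\label{ss:lower}
We use Corollary~2 of \cite{Vybiral}: if $A$ is a real positive semidefinite $n\times n$ matrix with unit diagonal, then $[A_{i,j}^2]-\frac1n\one\one^T$ is positive semidefinite. Applied to $A_{i,j}=\exp(-|x_i-x_j|^2/4)$, it gives
\begin{equation}\label{e:vyb}
\sum_{i,j=1}^nc_ic_jK(x_i,x_j)\geq\frac1n\Bigl(\sum_{i=1}^nc_i\Bigr)^2,\qquad c\in\RR^n.
\end{equation}

\begin{theorem}\label{t:lower}
In the Gaussian model, with arbitrary unlabeled points in $\Omega$ and arbitrary nonnegative weights, assume that $\lambda\geq\kappa$. Then
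\begin{itemize}
\item[\emph{(a)}] $l+u\geq\kappa/\gamma$;
\item[\emph{(b)}] $\log w\geq(2-o(1))N\log N$;
\item[\emph{(c)}] if $D=1$, then $l+u\geq(2-o(1))N=(2\pi e^{-3}-o(1))\gamma^{-2}$.
\end{itemize}
The terms $o(1)$ tend to $0$ as $\gamma\to0$, at a rate depending only on $\Omega$.
\end{theorem}

\begin{proof}
Let $n=l+u$. If $f=1$ at all the input points, then $\lambda\leq Q(f)=\gamma\|f\|^2$.

(a) Taking $c=K[\bx]^{-1}\one$ in \eqref{e:vyb} shows that $\one^TK[\bx]^{-1}\one\leq n$. The left hand side is the squared norm of the minimal interpolant of $1$, so $\lambda\leq\gamma n$.

(b) Fix $0<\epsilon<1/2$ and let $k=\lfloor(1-\epsilon)N\rfloor$, so that $\gamma B_k\to\kappa(1-\epsilon)^{D/2}<\kappa$. Testing \eqref{e:lambda} on a multiple of $F_k$ gives
\begin{equation}\label{e:test}
\lambda\leq\frac{\gamma B_k+w\eta_k^2}{(1-\eta_k)^2}.
\end{equation}
Hence $w\eta_k^2$ stays bounded away from $0$. By \eqref{e:eta}, $\log w\geq2(1-\epsilon-o(1))N\log N$, and $\epsilon$ is arbitrary.

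(c) Keep the same $k$ and suppose that $n\leq2(1-2\epsilon)N$. Let $p$ be the polynomial of degree less than $n$ that interpolates $R(x)=\sum_{j>2k}e_jx^j$ at the input points. Then $F_k+e^{-x^2/2}p$ equals $1$ at these points. In Newton's form,
\[
p(x)=\sum_{i=0}^{n-1}R[x_1,\ldots,x_{i+1}]\,(x-x_1)\cdots(x-x_i).
\]
A divided difference of order $i$ of $x^j$ on $[-\rho,\rho]$ is at most $\binom ji\rho^{j-i}\leq(2\rho)^j$ in modulus, and $e_j\leq1/\sqrt{j!}$. So each divided difference of $R$ is at most $C^k/\sqrt{(2k)!}$. By \eqref{e:fock}, the function $e^{-x^2/2}(x-x_1)\cdots(x-x_i)$ has norm at most $(1+\rho)^i\sqrt{i!}$. Therefore
\[
\|e^{-x^2/2}p\|\leq C^k\sqrt{\frac{n!}{(2k)!}}\leq\frac{C^k}{\sqrt{(2k-n)!}}\to0,
\]
because $2k-n\geq\epsilon N$ for small $\gamma$. It follows that $\lambda\leq\gamma(\sqrt{B_k}+o(1))^2<\kappa$, a contradiction.
\end{proof}

\begin{remark}
It is customary to normalise the graph term by the square of the number of points, cf.\ \cite{BNS}. With a fixed coefficient in front of the normalised term and bounded weights, $w$ stays bounded. Assertion (b) then shows that, for small $\gamma$, no number of unlabeled points is sufficient.
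\end{remark}

\section{Sharpness of the Lower Bounds}

\subsection{Randomly Selected Unlabeled Points.}\label{ss:random}
In this subsection the unlabeled points are independent, with a common bounded probability density on $\Omega$. The next lemma combines two classical inequalities and is proved in Appendix~\ref{a:norming}.

\begin{lemma}\label{l:norming}
There is $C$ such that, if $k\geq1$ and $u\geq Ck^D$, the following holds with probability at least $1-8e^{-u/1024}$. Whenever a real polynomial of degree at most $4k$ is bounded in modulus by $t$ at three quarters or more of the unlabeled points, the sum of the moduli of its coefficients is at most $C^kt$.
\end{lemma}

\begin{theorem}\label{t:random}
In the Gaussian model with regular weights and unlabeled points sampled as above, there is $C$ with the following property. If $0<\epsilon<1$ is fixed and
\[
u\geq CN^D,\qquad \log(\gamma_Iu^2)\geq(2+\epsilon)N\log N,
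\]
then $\lambda>\kappa$ with probability tending to $1$ as $\gamma\to0$.
\end{theorem}

\begin{proof}
Let $k=\lceil(1+\epsilon/4)N\rceil$ and assume the conclusion of Lemma~\ref{l:norming}. Suppose that $\lambda\leq\kappa$ and let $f$, written as in \eqref{e:fock}, attain \eqref{e:lambda}. For small $\gamma$ we have $\|f\|^2\leq\kappa/\gamma\leq B_k$. Let $b$ be the mean of $f$ over the unlabeled points, so $|b|\leq\|f\|$. Since
\[
\gamma_Iw_0\,u\sum_{j>l}(f(x_j)-b)^2\leq Q(f)\leq\kappa,
\]
at three quarters or more of these points we have
\[
|f-b|\leq\eta:=2\Bigl(\frac{\kappa}{w_0\gamma_Iu^2}\Bigr)^{1/2}\leq C\exp\bigl(-(1+\epsilon/2)N\log N\bigr).
\]

Write $e^{|x|^2/2}(f(x)-b)=\sum_\alpha d_\alpha x^\alpha$. Then $d_\alpha=p_\alpha-be_\alpha$, so $|d_\alpha|\leq2\sqrt{B_k/\alpha!}$. As $\alpha!\geq|\alpha|!\,D^{-|\alpha|}$, we obtain
\begin{equation}\label{e:tail}
\sum_{|\alpha|>4k}|d_\alpha|\rho^{|\alpha|}\leq C^kk^{-2k}.
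\end{equation}
Lemma~\ref{l:norming}, applied to the terms of degree at most $4k$, now gives
\begin{equation}\label{e:head}
\sum_{|\alpha|\leq4k}|d_\alpha|\leq\delta:=C^k(\eta+k^{-2k}).
\end{equation}
Since $k\log k=(1+\epsilon/4+o(1))N\log N$, we have $A^kk^k\delta\to0$ for every fixed $A$.

This has two consequences. Firstly, $f-b\to0$ uniformly on $\Omega$, by \eqref{e:tail} and \eqref{e:head}. The normalisation in \eqref{e:lambda} then forces $|b|\to1$. Secondly, $\sum_{|\alpha|\leq2k}\alpha!\,d_\alpha^2\leq(2k)^{2k}\delta^2\to0$, so \eqref{e:Bk} gives $\|f\|\geq|b|\sqrt{B_k}-o(1)$. Thus
\[
\kappa\geq\gamma\|f\|^2\geq\kappa(1+\epsilon/4)^{D/2}-o(1),
\]
which is false for small $\gamma$.
\end{proof}

\begin{corollary}\label{c:fixed}
In the Gaussian model with regular weights, fix $\gamma_I>0$. Let $u_*(\gamma)$ be the least number of unlabeled points that can be placed in $\Omega$ so that the minimiser is unique for all labels. Then, as $\gamma\to0$,
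\[
\log u_*(\gamma)\sim N\log N\sim\frac2D\bigl(\kappa\,\Gamma(1+D/2)\bigr)^{2/D}\,\gamma^{-2/D}\log\frac1\gamma.
\]
The same holds if we require instead that the Jacobi matrix of $H$ be everywhere nonsingular.
\end{corollary}

\begin{proof}
We have $w\leq\gamma_I(l+u)^2$, so the lower estimate follows from Proposition~\ref{p:threshold} and Theorem~\ref{t:lower}(b). For the upper estimate, apply Theorem~\ref{t:random} with $u=\lceil\exp((1+\epsilon)N\log N)\rceil$.
\end{proof}

For $D=1$, Theorem~\ref{t:random} with $u$ of order $N$ also matches the order in Theorem~\ref{t:lower}(c). In every dimension it uses at least $CN^D$ points, which is of order $\gamma^{-2}$. In the next three subsections we reduce this number for $D\geq2$.

\subsection{Preliminary Results on Analytic Discs.}\label{ss:discs}
The idea is to place the unlabeled points close together on an analytic curve. A function that is nearly $1$ at these points remains close to $1$, in an averaged sense, far along the complexification of the curve. If the complexified curve returns to $\RR^D$ in many separated places, the function must have a large norm.

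Each $f$ in \eqref{e:fock} extends to the entire function
\[
f(z)=\sum_\alpha\sqrt{\alpha!}\,p_\alpha\Phi_\alpha(z),\qquad \Phi_\alpha(z)=e^{-z\cdot z/2}\frac{z^\alpha}{\sqrt{\alpha!}},
\]
where $z\cdot z=\sum_iz_i^2$. In the complex space $\ell^2$ we have $\langle\Phi(z),\Phi(z')\rangle=\exp(-(z-\overline{z'})\cdot(z-\overline{z'})/2)$. Therefore
\begin{equation}\label{e:phi}
|\langle\Phi(z),\Phi(z')\rangle|\leq\exp\bigl(-\tfrac12|\re z-\re z'|^2+|\im z|^2+|\im z'|^2\bigr),
\end{equation}
and in particular $|f(z)|\leq\|f\|\exp(|\im z|^2)$.

By an \emph{analytic disc} we mean a continuous map $h\colon\{|s|\leq1\}\to\CC^D$, holomorphic in the interior, with real Taylor coefficients and $h(0)=0$. The functions $\re h(e^{\iac\theta})$ and $\omega_h(\theta):=|\im h(e^{\iac\theta})|^2$ are even in $\theta$. We write $P_r\omega_h$ for the Poisson integral of $\omega_h$ at radius $r$, and put
\[
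\cE(h,h')=\frac1{\pi^2}\int_0^\pi\!\!\int_0^\pi\exp\bigl(-\tfrac12|\re h(e^{\iac\theta})-\re h'(e^{\iac\theta'})|^2\bigr)\,d\theta\,d\theta'.
\]

\begin{lemma}\label{l:functional}
Let $n\geq1$. To each analytic disc $h$ one can associate a linear functional $\Lambda_h$ on the entire functions on $\CC^D$, with the following properties.
\begin{itemize}
\item[\emph{(a)}] If $G(h(s))=\sum_j\varphi_js^j$, then $|\Lambda_h(G)|\leq\sum_{j<n}|\varphi_j|$.
\item[\emph{(b)}] $\Lambda_h(1)$ is real and, for $0<r<1$,
\[
\Lambda_h(1)\geq\frac1\pi\int_0^\pi\exp(-2P_r\omega_h(\theta))\,d\theta-r^{2n}.
\]
\item[\emph{(c)}] For analytic discs $h_1,\ldots,h_J$ and $f\in\cH_K$,
\[
\Bigl|\sum_i\Lambda_{h_i}(f)\Bigr|^2\leq\|f\|^2\sum_{i,i'}\cE(h_i,h_{i'}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $U(s)=\sum_jU_js^j$ be the outer function with boundary modulus $e^{-\omega_h}$. Thus $|U(re^{\iac\theta})|=\exp(-P_r\omega_h(\theta))\leq1$. Its Fej\'er mean $\sigma(s)=\sum_{j<n}(1-j/n)U_js^j$ also has modulus at most $1$. On the circle put $W=U\overline\sigma$, so that $|W|\leq e^{-\omega_h}$, and define
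\[
\Lambda_h(G)=\frac1{2\pi}\int_{-\pi}^\pi G(h(e^{\iac\theta}))W(e^{\iac\theta})\,d\theta.
\]
The Fourier coefficients of $W$ have modulus at most $1$, and those of index at most $-n$ vanish. This gives (a).

By convexity of $j\mapsto r^{2j}$, we have $\max\{1-j/n,0\}\geq r^{2j}-r^{2n}$ for all $j\geq0$. Since $\sum_j|U_j|^2\leq1$,
\[
\Lambda_h(1)=\sum_{j<n}(1-j/n)|U_j|^2\geq\sum_jr^{2j}|U_j|^2-r^{2n},
\]
and (b) follows from Parseval's identity.

Finally, by the Schwarz inequality, $|\sum_i\Lambda_{h_i}(f)|$ is at most $\|f\|$ times the $\ell^2$ norm of $\sum_i\frac1{2\pi}\int\Phi(h_i)W_i\,d\theta$. Expand the square of this norm and use \eqref{e:phi}. The bounds $|W_i|\leq e^{-\omega_{h_i}}$ cancel the terms with imaginary parts, and we obtain (c).
\end{proof}

The next lemma replaces Taylor coefficients by values at real points.

\begin{lemma}\label{l:nodes}
Let $n\geq1$ and $0<\varrho\leq1/2$, and put $a=\varrho^2/484$ and $\eta=(a/484)^n$. Let $\varphi(s)=\sum_j\varphi_js^j$ be holomorphic in the unit disc, with $|\varphi(s)|\leq A$ for $|s|\leq\varrho$. If $|\varphi|\leq\eta$ at the $2n$ points $ja/(2n-1)$, $0\leq j\leq2n-1$, then
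\[
\sum_{j<n}|\varphi_j|\leq4^{-n}(1+2A).
\]
\end{lemma}

\begin{proof}
Let $d=2n-1$. By Cauchy's estimates, the Taylor polynomial of $\varphi$ of degree $d$ is bounded at the given points by $\mu=\eta+2A(a/\varrho)^{2n}$. For the nodes $0,1/d,\ldots,1$, the moduli of the coefficients of the $j$th Lagrange polynomial add up to at most $2^dd^d/(j!(d-j)!)$. The sum of these bounds over $j$ is $4^dd^d/d!\leq(4e)^d\leq121^n$. Hence $\sum_{j\leq d}|\varphi_j|a^j\leq121^n\mu$, and
\[
\sum_{j<n}|\varphi_j|\leq(121/a)^n\mu=4^{-n}(1+2A).\qedhere
\]
\end{proof}

\subsection{Random Analytic Discs.}\label{ss:rd}
We now need discs that are real on most of the circle and whose real parts are well spread. For $D\geq2$ and $m=2^g$, $g\geq3$, put
\[
V_m=\begin{cases}m^{D/2},&D\geq3,\\ m/\log m,&D=2,\end{cases}
\qquad
n_m=\begin{cases}m,&D\geq3,\\ m\log^3m,&D=2.\end{cases}
\]

\begin{lemma}\label{l:discs}
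There exist an integer $n$ with $m\leq n\leq Cn_m$ and analytic discs $h_1,\ldots,h_J$, where $J=\lceil m^{D/2-1}\rceil$, such that
\begin{itemize}
\item[\emph{(a)}] $|h_i(s)|\leq C\sqrt m\,|s|$ for $|s|\leq1/2$ and all $i$;
\item[\emph{(b)}] $\Lambda_{h_i}(1)\geq1/25$ for all $i$, the functionals being those of Lemma~\ref{l:functional} for this $n$;
\item[\emph{(c)}] $J^{-2}\sum_{i,i'}\cE(h_i,h_{i'})\leq C/V_m$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1. The construction.} We use amplitudes $R_k$ and relative widths $\epsilon_k$ for $2\leq k\leq g$. If $D\geq3$, let $R_2=\sqrt m$, $\epsilon_2=1/8$, and
\[
R_k=2^{2(g-k)/5},\qquad\epsilon_k=\frac1{16(g-k+1)^2},\qquad3\leq k\leq g.
\]
If $D=2$, let $R_k=2^{(g-k)/2}$ and $\epsilon_k=1/(4g)$ for all $k$. In both cases,
\begin{equation}\label{e:S}
\sum_k\epsilon_k\leq\frac14,\qquad\sum_kR_k\leq C\sqrt m,\qquad m\leq S:=\sum_k\frac{2^kR_k^2}{\epsilon_k^2}\leq Cn_m.
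\end{equation}

Let $T_k=\{(2i-1)\pi2^{-k}\mid1\leq i\leq2^{k-1}\}$ and $\delta_k=\epsilon_k2^{-k}$. The sets $T_k$ are disjoint, and the intervals of length $2\pi2^{-k}$ centred at the points of $T_k$ tile $[0,\pi]$. For $t\in T_k$, choose a smooth function $\chi_t$ supported in $[t-\delta_k,t+\delta_k]$, with
\[
0\leq\chi_t\leq R_k/\epsilon_k,\qquad\int\chi_t=R_k2^{-k}.
\]
Expand $\chi_t(\theta)=\sum_{j\geq1}c_{t,j}\sin j\theta$ on $[0,\pi]$ and put $\psi_t(s)=\sum_jc_{t,j}s^j$. The series converges absolutely on the closed disc, and $\im\psi_t(e^{\iac\theta})=\chi_t(\theta)$ on $[0,\pi]$. Using $\sum_js^j\sin j\tau=s\sin\tau/(1-2s\cos\tau+s^2)$, we find, for $\theta\in[0,\pi]$ outside the support of $\chi_t$,
\begin{equation}\label{e:cauchy}
\psi_t(e^{\iac\theta})=\frac1\pi\int_0^\pi\frac{\chi_t(\tau)\sin\tau}{\cos\theta-\cos\tau}\,d\tau.
\end{equation}
Let $\xi_t$ be independent standard Gaussian vectors in $\RR^D$ and consider the random analytic disc
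\[
h(s)=\sum_{k=2}^g\sum_{t\in T_k}\psi_t(s)\,\xi_t.
\]

\emph{Step 2. Assertions \emph{(a)} and \emph{(b)} hold for $h$ with probability at least $1/2$.} Since $|c_{t,j}|\leq R_k2^{-k}$, for $|s|\leq1/2$ we have
\[
|h(s)|\leq2|s|\,\Xi,\qquad\Xi:=\sum_k\sum_{t\in T_k}R_k2^{-k}|\xi_t|,
\]
and $\EE\,\Xi\leq C\sqrt m$ by \eqref{e:S}.

Let $\cG$ be the set of $\theta\in[0,\pi]$ whose distance from $T_k$ is at least $2\delta_k$ for every $k$. Its complement in $[0,\pi]$ has measure at most $2\sum_k\epsilon_k<\pi/4$. Put $r=1-1/(16DS)$. As $r\geq1/2$, the Poisson kernel at an angle $\phi\in[-\pi,\pi]$ is at most $\pi^2(1-r)/\phi^2$. Since $\omega_h$ is even, it follows that
\[
P_r\omega_h(\theta)\leq\pi(1-r)\int_0^\pi\frac{\omega_h(\tau)}{(\theta-\tau)^2}\,d\tau,\qquad\theta\in[0,\pi].
\]
On $[0,\pi]$ we have $\EE\,\omega_h=D\sum_t\chi_t^2$. For $t\in T_k$ we have $\int\chi_t^2\leq R_k^22^{-k}/\epsilon_k$, and $\int_\cG(\theta-\tau)^{-2}d\theta\leq2/\delta_k$ when $\tau$ is in the support of $\chi_t$. Hence $Y:=\frac1\pi\int_\cG P_r\omega_h\,d\theta$ satisfies
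\[
\EE\,Y\leq D(1-r)\sum_k2^{k-1}\cdot\frac{R_k^22^{-k}}{\epsilon_k}\cdot\frac2{\delta_k}=D(1-r)S=\frac1{16}.
\]

Call $h$ \emph{good} if $\Xi\leq4\,\EE\,\Xi$ and $Y\leq1/4$. By Markov's inequality, this has probability at least $1/2$. A good disc satisfies (a). Also, $P_r\omega_h\leq1$ on a subset of $[0,\pi]$ of measure at least $\pi/2$. With $n=\lceil32DS\rceil$, Lemma~\ref{l:functional}(b) gives
\[
\Lambda_h(1)\geq\tfrac12e^{-2}-e^{-4}>\tfrac1{25}.
\]

\emph{Step 3. The energy of one disc.} If $Z$ is a centred Gaussian vector with covariance $vI_D$, then $\EE\exp(-|Z|^2/2)=(1+v)^{-D/2}$. For $Z=\re h(e^{\iac\theta})-\re h(e^{\iac\theta'})$ we have
\[
v=\sum_t\bigl(\re\psi_t(e^{\iac\theta})-\re\psi_t(e^{\iac\theta'})\bigr)^2.
\]
Let $0\leq\theta<\theta'\leq\pi$ satisfy $4\pi2^{-k}\leq\theta'-\theta<8\pi2^{-k}$, where $3\leq k\leq g$. Then $[\theta,\theta']$ contains a tile of level $k$, so $(\theta,\theta')$ contains the support of $\chi_t$ for some $t\in T_k$. For $\theta<\tau<\theta'$,
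\[
\frac{\sin\tau}{\cos\theta-\cos\tau}+\frac{\sin\tau}{\cos\tau-\cos\theta'}\geq\frac1{\theta'-\theta}.
\]
Indeed, both terms are positive, the first is at least $1/(\tau-\theta)$ if $\tau\leq\pi/2$, and the second is at least $1/(\theta'-\tau)$ if $\tau\geq\pi/2$. By \eqref{e:cauchy}, $v\geq(R_k/(8\pi^2))^2$.

The pairs with $|\theta-\theta'|<8\pi2^{-k}$ make up a fraction at most $16\cdot2^{-k}$ of the square, and those with $|\theta-\theta'|<4\pi/m$ a fraction at most $8/m$. Consequently,
\begin{equation}\label{e:self}
\EE\,\cE(h,h)\leq\frac8m+C\sum_{k=3}^g2^{-k}R_k^{-D}\leq\begin{cases}C/m,&D\geq3,\\ Cg/m,&D=2.\end{cases}
\end{equation}
For $D\geq3$ we used that $2D/5>1$.

\emph{Step 4. The energy between two discs.} Let $D\geq3$ and let $h'$ be an independent copy of $h$. We have $T_2=\{\pi/4,3\pi/4\}$, and every $\theta\in[0,\pi]$ lies outside $[t-\delta_2,t+\delta_2]$ for at least one $t\in T_2$. For this $t$, the integrand in \eqref{e:cauchy} has constant sign, so $|\psi_t(e^{\iac\theta})|\geq cR_2=c\sqrt m$. Thus $\re h(e^{\iac\theta})-\re h'(e^{\iac\theta'})$ has covariance $vI_D$ with $v\geq cm$, and
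\begin{equation}\label{e:cross}
\EE\,\cE(h,h')\leq Cm^{-D/2}.
\end{equation}

Finally, let $h_1,\ldots,h_J$ be independent copies of $h$, each conditioned to be good. The conditioning multiplies the bounds \eqref{e:self} and \eqref{e:cross} by at most $2$ and $4$, respectively. The expectation of the left hand side of (c) is therefore at most $C/(Jm)+Cm^{-D/2}$ if $D\geq3$, and at most $Cg/m$ if $D=2$, where $J=1$. Some realisation satisfies (c).
\end{proof}

\subsection{Convexification by Few Points.}\label{ss:placed}
Combining the three lemmas gives a small set on which it is costly to be even approximately constant.

\begin{proposition}\label{p:rigid}
Let $D\geq2$ and prescribe an open ball contained in $\Omega$. For all sufficiently large $m=2^g$ there are a finite subset $Z$ of this ball and a number $\eta>0$, with
\[
\#Z\leq Cn_m\,m^{D/2-1},\qquad\log(1/\eta)\leq Cn_m\log m,
\]
such that every $f\in\cH_K$ with $|f-1|\leq\eta$ on $Z$ satisfies $\|f\|^2\geq cV_m$.
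\end{proposition}

\begin{proof}
We may assume that the ball is centred at $0$ and has radius at most $1$. Take $n$ and $h_1,\ldots,h_J$ from Lemma~\ref{l:discs}. Let $\varrho=c/\sqrt m$, with $c$ so small that $\varrho\leq1/2$ and $|h_i(s)|$ is less than the radius of the ball for $|s|\leq\varrho$. With $a$ and $\eta$ as in Lemma~\ref{l:nodes}, put
\[
Z=\{h_i(ja/(2n-1))\mid1\leq i\leq J,\ 0\leq j\leq2n-1\}.
\]
These are real points of the ball, $\#Z\leq2nJ$, and $\log(1/\eta)\leq Cn\log m$.

Let $|f-1|\leq\eta$ on $Z$. The function $\varphi=f\circ h_i-1$ is bounded by $e\|f\|+1$ for $|s|\leq\varrho$. By Lemma~\ref{l:nodes} and Lemma~\ref{l:functional}(a),
\[
|\Lambda_{h_i}(f-1)|\leq4^{-n}(2e\|f\|+3).
\]
For $\Lambda=J^{-1}\sum_i\Lambda_{h_i}$, Lemma~\ref{l:discs} and Lemma~\ref{l:functional}(c) now give
\[
\frac1{25}\leq\Lambda(1)\leq|\Lambda(f)|+|\Lambda(f-1)|\leq\frac{C\|f\|}{\sqrt{V_m}}+4^{-n}(2e\|f\|+3).
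\]
Since $n\geq m$, the conclusion follows for large $m$.
\end{proof}

The following theorem is the main result of this section.

\begin{theorem}\label{t:placed}
In the Gaussian model with regular weights, prescribe an open ball contained in $\Omega$. There is $C$ such that the following assertions hold for all sufficiently small $\gamma$.
\begin{itemize}
\item[\emph{(a)}] If $D\geq3$, one can place $u\leq C/\gamma$ unlabeled points in the ball so that $\lambda>\kappa$ whenever $\log\gamma_I\geq CN\log N$.
\item[\emph{(b)}] If $D=2$, one can place $u\leq C\gamma^{-1}\log^4(1/\gamma)$ unlabeled points in the ball so that $\lambda>\kappa$ whenever $\log\gamma_I\geq C\gamma^{-1}\log^5(1/\gamma)$.
\end{itemize}
In these cases, for all labels, $\cI$ is strongly convex, its minimiser is unique, and the Jacobi matrix of $H$ is everywhere nonsingular.
\end{theorem}

\begin{proof}
Let $m$ be the least power of $2$ covered by Proposition~\ref{p:rigid} for which $cV_m>\kappa/\gamma$, with $c$ as in that proposition. Then $m$ has order $N$ if $D\geq3$, and order $\gamma^{-1}\log(1/\gamma)$ if $D=2$. As unlabeled points take those points of $Z$ that are not labeled. Their number is as claimed. The assumption on $\gamma_I$, with a suitable $C$, ensures that $\kappa/(w_0\gamma_I)\leq\eta^2$.

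Suppose that $\lambda\leq\kappa$ and let $f$ attain \eqref{e:lambda}. Then $\|f\|^2\leq\kappa/\gamma$, and $|f(x_i)-f(x_j)|\leq\eta$ for all $i,j$. There is a labeled point $x_j$ with $|f(x_j)|\geq1$. The function $f/f(x_j)$ is within $\eta$ of $1$ on $Z$, and its squared norm is at most $\kappa/\gamma<cV_m$. This contradicts Proposition~\ref{p:rigid}. The last statement follows from Proposition~\ref{p:threshold}(a).
\end{proof}

\begin{remark}
In assertion (a), taking $\log\gamma_I=CN\log N$ gives $\log w=O(N\log N)$. By Theorem~\ref{t:lower}, neither the order of $u$ nor the order of $\log w$ can be reduced. We have not determined the best constant in the bound for $u$. For $D=2$, the sums in \eqref{e:S} and \eqref{e:self} are not geometric, and we do not know whether $O(1/\gamma)$ points are sufficient.
\end{remark}

Proposition~\ref{p:rigid} also gives the optimal order in the design problem mentioned in the Introduction. The proof is in Appendix~\ref{a:blue}.

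\begin{corollary}\label{c:blue}
Let $D\geq3$ and consider a random field on $\Omega$ with covariance $K$ and unknown constant mean. It is observed at no more than $n$ points, repetitions allowed, with errors of variance $\nu^2\in[0,1]$ that are centred and independent of each other and of the field. The infimum of the variance, over all designs and all linear unbiased estimators of the mean, lies between two positive constant multiples of
\[
\frac1n+\Bigl(\frac{\log L}{L}\Bigr)^{D/2},\qquad L=3+\log\frac n{\nu^2}.
\]
The constants depend only on $\Omega$, and the second term is understood to be $0$ when $\nu=0$.
\end{corollary}

\subsection{The Toy Model.}\label{ss:toy}
In Subsection~3.6 of \cite{GT} the input set is the union of two squares contained in $[-1,1]\times[1/4,1]$. The outputs are scalar on one square and two dimensional on the other. On the first output coordinate the kernel is $\exp(-|x-x'|^2/\sigma^2)$ and $M$ is a graph Laplacian with weights at most $1$. Functions whose second coordinate vanishes can be used in \eqref{e:lambda}, so \eqref{e:test} applies, for any number of unlabeled points.

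Keep the values $\sigma=0.1$ and $\gamma_I=10$ used there, but take $\gamma_A=10^{-4}$. Centring $F_k$ at $(0,5/8)$ and rescaling, we may take $\rho^2/2=115$. For $k=4000$ we have $B_k=4001$ and
\[
\eta_k\leq(115e/4001)^{4001}<10^{-4400}.
\]
If $u\leq10^{4000}$, then $w\leq10^{8002}$, and \eqref{e:test} gives $\lambda<0.41<\kappa$. Thus, wherever these $10^{4000}$ or fewer unlabeled points are placed, the Jacobi matrix is singular somewhere for every choice of labels, and some labels produce two global minimisers.

\appendix

\section{Proof of Lemma~\ref{l:norming}}\label{a:norming}
Let $d=\binom{4k+D}{D}$ and consider the sets $\{|p|\leq t\}$, where $p$ is a polynomial of degree at most $4k$. Each is the intersection of two sets of the form $\{q\geq0\}$, with $q$ in a vector space of dimension $d$. The class of the latter sets has Vapnik--Chervonenkis dimension at most $d$. Hence, for $u>2d$, our sets cut out at most $(eu/d)^{2d}$ subsets from any $u$ points, see \cite[Chapter~13]{DGL}. By the Vapnik--Chervonenkis inequality \cite[Theorem~12.5]{DGL}, the probability that the empirical and the true measure of one of these sets differ by more than $1/4$ is at most
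\[
8(eu/d)^{2d}e^{-u/512}.
\]
This is at most $8e^{-u/1024}$ when $u\geq Ck^D$.

Outside this event, a set $\{|p|\leq t\}$ that contains three quarters of the sample has probability at least $1/2$. Since the density is bounded, its intersection $E$ with $\Omega$ has Lebesgue measure at least $c$. The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that
\[
\sup_B|p|\leq(4D|B|/|E|)^{\deg p}\sup_E|p|
\]
for a convex body $B\subset\RR^D$ and a measurable set $E\subseteq B$ of positive measure. With $B=[-\rho,\rho]^D$ we get $|p|\leq C^kt$ on $[-1,1]^D$.

Expand $p$ in products of Chebyshev polynomials. There are at most $d$ terms, and each has a coefficient of modulus at most $2^DC^kt$. The moduli of the monomial coefficients of each product add up to at most $3^{4k}$. The lemma follows.

\section{Proof of Corollary~\ref{c:blue}}\label{a:blue}
By \eqref{e:vyb}, the variance is always at least $1/n$. If $\nu=0$, Proposition~\ref{p:rigid} with $m$ of order $n^{2/D}$ gives at most $n$ points for which $\one^TK[\bx]^{-1}\one\geq cn$, when $n$ is large. For bounded $n$ one observation is sufficient.

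Let $\nu>0$. For a given design, the inverse of the least variance is
\begin{equation}\label{e:info}
\one^T(K[\bx]+\nu^2I)^{-1}\one=\min_{f\in\cH_K}\Bigl\{\|f\|^2+\nu^{-2}\sum_i(f(x_i)-1)^2\Bigr\}.
\end{equation}
By \eqref{e:eta}, there is $k\leq CL/\log L$ with $\eta_k^2\leq e^{-L}$. Taking $f=F_k$ bounds \eqref{e:info} by $B_k+1\leq C(L/\log L)^{D/2}$. This completes the lower estimate for the variance.

For the upper estimate, put $\mu=\min\{n^{2/D},L/\log L\}$. If $\mu$ is bounded, one observation, of variance at most $2$, is sufficient. Otherwise, let $m$ be the largest power of $2$ not exceeding $c_1\mu$, for a small constant $c_1$. The set $Z$ and the number $\eta$ of Proposition~\ref{p:rigid} then satisfy
\[
\#Z\leq n,\qquad2\,\#Z\,m^{D/2}\eta^{-2}\leq\exp(Cm\log m)\leq n/\nu^2.
\]
Observe each point of $Z$ exactly $\lfloor n/\#Z\rfloor$ times. If $|f-1|\leq\eta$ on $Z$, then $\|f\|^2\geq cm^{D/2}$. If not, the second term in \eqref{e:info} is at least $n\eta^2/(2\nu^2\#Z)\geq m^{D/2}$. So \eqref{e:info} is at least $c\mu^{D/2}$, as required.

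\end{document}
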